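# The Price of Not Knowing the Experiment in Scoring Rule Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal chooses a bounded proper scoring rule to maximize an agent's worst-case gain from acquiring a signal. For binary states, Chen and Yu [1] show that knowing the agent's prior is enough: one rule is optimal for every experiment. We determine how far this extends when the prior is one of $n$ candidates. We compare a rule that depends only on the candidates with the max-min optimal rule that may also depend on the experiment.

The worst-case ratio is $\Theta(\sqrt n)$ for two states. It is $\Theta(n^{2/3})$ for any fixed number $d\ge3$ of states if all prior probabilities are at least a fixed $\delta\in(0,1/d)$. It is $\Theta(n)$ for three or more states without that restriction. The bounds hold under both ex-ante and ex-post budgets. The upper bounds cover all experiments with finitely many signals, and the lower bounds use at most four signals.

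## 1 Introduction

An agent's reward for doing research depends on what he believes beforehand, his *prior*, and on how his signal is generated, his *experiment*. A principal often knows more about the first than about the second. A program chair may have a list of the initial opinions that reviewers tend to hold, yet have little idea of what a careful reading would reveal.

Chen and Yu [1] model such partial knowledge as a max-min problem. When the state is binary and the prior is known, they prove that a $v$-shaped rule is optimal for all experiments at once [1, Theorem 3.2]. For several possible priors they give algorithms, but these take the experiments as input. Can the principal still do without the experiment, perhaps at a constant or logarithmic loss?

Let $\Pi$ be a set of $n$ priors. We define the *price* of $\Pi$ as the smallest $P$ such that one rule obtains, for every experiment, a $1/P$ fraction of the max-min optimum for $\Pi$ and that experiment. The benchmark faces the same uncertainty about the prior, so the price isolates the value of knowing the experiment. Averaging rules designed for single priors gives price $O(n)$. We find the worst-case price up to constant factors in three settings, under both budget constraints of [1].

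1. With two states, the price is at most $40\sqrt n$, and it can be $\Omega(\sqrt n)$ (Theorem 3.1).
2. With $d\ge3$ states and all prior probabilities at least $\delta\in(0,1/d)$, the worst-case price is $\Theta(n^{2/3})$ (Theorem 3.3). The constants depend on $d$ and $\delta$, but the exponent does not.
3. With $d\ge3$ states and arbitrary full-support priors, the worst-case price is $\Theta(n)$ (Theorem 3.7). Here averaging is optimal up to a constant.

The first two lower bounds hold for priors in any neighborhood of the uniform distribution. Thus knowing the prior to high accuracy gives no multiplicative version of the known-prior theorem.

**Organization and technical contributions.** Section 2 reduces upper bounds on the price to bounding weighted families of prior–experiment pairs that compete for the budget. Section 3.1 bounds these families for two states by a tournament argument, and gives a matching example built from nested scales. Section 3.2 constructs a rule from a partition of a ball into $n$ convex cells of equal volume. Together with the quadratic rule, it handles every pair except those whose posterior moves a short distance, almost along a line, across a thin cell. A packing argument limits the number of directions that such lines can have. Section 3.3 uses rare states to force a linear price.

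**Related work.** The objective originates with Li, Hartline, Shan and Wu [2]. For a known prior under an ex-post budget, they obtain $v$-shaped rules, approximately optimal rules that use only the prior mean, and a betting mechanism for many states. They also analyze the quadratic rule against a benchmark that knows both the prior and the experiment. Chen and Yu [1] introduce the max-min problem and show that an inverted pyramid is optimal for a known prior under an ex-ante budget. Optimal rules that depend on the information structure only through the prior also appear in Papireddygari and Waggoner [3], and in Liu and Saona [4] for risk-averse agents with binary states. The known-prior results give the $O(n)$ bound above. We know of no earlier sublinear upper bound or growing lower bound on the price.

Other work lets the agent sample sequentially [5] or lets the principal learn through repeated interaction [6]. Approximating a whole family of objectives with one solution is a familiar goal in resource allocation [7] and online forecasting [8]. We use three classical tools: the convex representation of proper rules [9, 10], the decomposition of binary rules into threshold rules [11], and power diagrams with prescribed cell volumes [12].

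## 2 Model and Preliminaries

### 2.1 Scoring Rules and the Price

There are $d$ states, and $\Delta$ is the probability simplex. All priors have full support. A prior is *$\delta$-interior* if each coordinate is at least $\delta$. We write $|\cdot|$ for the Euclidean norm, $\odot$ for the coordinatewise product, and $E=\{z\in\mathbb R^d:\mathbf 1\cdot z=0\}$.

We identify a proper scoring rule with its expected truthful score, a convex function $H$ on $\Delta$ [9, 10]. We extend $H$ to $\mathbb R^d_{\ge0}$ by positive homogeneity. With the budget normalized to one, the two feasible sets of [1] are as follows.

- $\mathcal B_{\rm exante}$ consists of the convex functions $H:\Delta\to[0,1]$.
- $\mathcal B_{\rm expost}$ consists of the functions $H(x)=\max_{A\in\mathcal A}A\cdot x$, where $\mathcal A\subseteq[0,1]^d$ is a nonempty compact set of payment vectors.

Note that $\mathcal B_{\rm expost}\subseteq\mathcal B_{\rm exante}$. Throughout, $\mathcal B$ is either set.

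An *experiment* $\sigma$ is a finite list of nonzero vectors $\sigma_s\in\mathbb R^d_{\ge0}$ that sum to $\mathbf 1$. The entry $\sigma_{s,i}$ is the probability of signal $s$ in state $i$. The *information gain* is
$$\mathfrak J(H;\pi,\sigma)=\sum_sH(\pi\odot\sigma_s)-H(\pi)\ \ge 0 .$$
For a finite set $\Pi$ of priors, let
$$\mathrm{Opt}(\sigma)=\max_{H\in\mathcal B}\min_{\pi\in\Pi}\mathfrak J(H;\pi,\sigma).$$

**Definition 2.1.** $\mathrm{Price}(\Pi)$ is the least $P$ for which some $H\in\mathcal B$ satisfies
$$\min_{\pi\in\Pi}\mathfrak J(H;\pi,\sigma)\ge \mathrm{Opt}(\sigma)/P\qquad\text{for every experiment }\sigma .$$

Taking the infimum over $\sigma\in\Sigma$ shows that the same $H$ is a $P$-approximation to the max-min problem of [1] on every product collection $\Pi\times\Sigma$.

### 2.2 Costs and Certificates

The gain is linear in $H$ and vanishes on linear functions. We say that $H$ has *cost at most $c$* if it differs from an element of $c\mathcal B$ by a linear function. Cost is subadditive. The next two lemmas are proved in Appendix A.

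**Lemma 2.2.**

(a) If $b\in[-1,1]^d$, then $(b\cdot x)_+$ has cost at most $1$.

(b) A convex function that is $L$-Lipschitz on $\Delta$ has cost at most $5L$.

(c) If $H\in\mathcal B$ and $w\in[0,1]^d$, then $x\mapsto H(w\odot x)$ belongs to $\mathcal B$.

(d) Every $H\in\mathcal B$ is $4d$-Lipschitz on $[\frac12,\frac32]^d$. Moreover, $|H(\mathbf 1+z)-H(\mathbf 1)|\le4d|z|$ whenever $z\in E$ and $\mathbf 1+z\ge0$.

A *pair* $p$ consists of a prior $\pi_p\in\Pi$ and an experiment $\sigma_p$ with $\mathrm{Opt}(\sigma_p)>0$. Its relative gain is $g_p(H)=\mathfrak J(H;\pi_p,\sigma_p)/\mathrm{Opt}(\sigma_p)$. A *certificate* is a finite family of pairs with weights $\lambda_p\ge0$ such that
$$\sum_p\lambda_pg_p(H)\le1\qquad\text{for all }H\in\mathcal B.\tag{1}$$
For a function of cost at most $c$, the sum in (1) is at most $c$.

**Lemma 2.3.** If every certificate has total weight at most $P$, then $\mathrm{Price}(\Pi)\le P$.

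## 3 Main Results

We state the three theorems and explain their proofs. The remaining details are in the appendices.

### 3.1 Two States

**Theorem 3.1.** Let $d=2$. Under either budget, every set of at most $n$ priors has price at most $40\sqrt n$. For every $\delta\in(0,1/2)$, some set of at most $n$ $\delta$-interior priors has price $\Omega(\sqrt n)$, with an absolute constant.

With two states, designing a rule amounts to distributing kinks along a line. An experiment determines how the benefit of a kink decays with its distance from the prior. For the upper bound, we compare any two pairs by the range over which that benefit is substantial. If much of a certificate's weight has longer range than a pair $q$, then a kink placed exactly at $\pi_q$ must give $q$ a large relative gain. There are only $n$ such kinks, and this bounds the square of the total weight by $O(n)$.

For lower bounds we work near the uniform prior, where Bayesian updating is approximately a translation. A *difference operator* on $\mathbb R^m$ has the form
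$$Lf(x)=\sum_sc_s\big(f(x+z_s)-f(x)\big),\qquad c_s>0,\quad\sum_sc_sz_s=0,$$
with finitely many terms.

**Lemma 3.2.** Let $X\subset\mathbb R^m$ be finite, with $m\le d-1$, and let $\gamma>0$. Suppose a finite family $\mathcal L$ of difference operators satisfies:

(i) for each $L\in\mathcal L$, some convex $8$-Lipschitz $f$ has $Lf\ge1$ on $X$;

(ii) every convex $1$-Lipschitz $f$ has $Lf(x)\le\gamma$ for some $L\in\mathcal L$ and $x\in X$.

Then for every $\delta\in(0,1/d)$, some set of $|X|$ $\delta$-interior priors has price at least $1/(200d\gamma)$ under either budget.

Our example has $M$ blocks of $M$ priors. Experiment $j$ moves the posterior on two scales. On the coarse scale, all blocks before $j$ look like one point. On the fine scale, each later block looks like one point. A principal who knows $j$ can therefore devote a constant share of her budget to block $j$. One who does not must split it $M$ ways. Appendix B has the proofs.

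### 3.2 More States with Interior Priors

**Theorem 3.3.** Fix $d\ge3$ and $\delta\in(0,1/d)$. Under either budget, every set of at most $n$ $\delta$-interior priors has price $O_{d,\delta}(n^{2/3})$, and some such set has price $\Omega_d(n^{2/3})$.

The lower bound places a copy of the binary example on each of $M$ edges of a convex polygon. This gives $M^3$ priors and $M^2$ competing experiments. We now show that further dimensions cannot raise the exponent.

Fix a certificate, and put $R=n^{1/3}$ with $n=|\Pi|$. Here and in Appendix C, the constants $c,C>0$ depend only on $d$ and $\delta$ and may change between occurrences.

Write the signals of $\sigma_p$ as $c_s(\mathbf 1+z_s)$ with $z_s\in E$. Let $\mu_p$ put mass $c_s/\mathrm{Opt}(\sigma_p)$ at $z_s$. Then $\int z\,d\mu_p=0$ and
$$g_p(H)=\int\big[H(\pi_p\odot(\mathbf 1+z))-H(\pi_p)\big]\,d\mu_p(z).\tag{2}$$
An optimal rule for $\sigma_p$ has $g_p\ge1$, so Lemma 2.2(c,d) gives $\int|z|\,d\mu_p\ge1/(4d)$. Let $N_p(\xi)=\int|\xi\cdot z|\,d\mu_p$. We attach four parameters to $p$.

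- Its *direction* $v_p$ is a unit vector of $E$ maximizing $N_p$.
- Its *strength* is $h_p=N_p(v_p)\ge1/(4d^2)$.
- Its *spread* $\beta_p$ is the maximum of $N_p$ over unit vectors of $E$ orthogonal to $v_p$.
- Its *range* $r_p$ is the largest $r>0$ with $\int_{|z|\ge r}|z|\,d\mu_p\ge1/(32d)$.

Let $\mathbb D$ be the unit ball of $E$. There are numbers $b_\pi$ such that, with $\psi(a)=\max_{\pi\in\Pi}(a\cdot\pi-b_\pi)$, the convex cells
$$K_\pi=\{a\in\mathbb D:\psi(a)=a\cdot\pi-b_\pi\}$$
all have volume $\mathrm{vol}(\mathbb D)/n$. This is the power diagram construction of [12], and Appendix C recalls its proof. On $\Delta$, define
$$H^\circ(x)=\max_{a\in\mathbb D}\big(a\cdot x-\psi(a)\big),\qquad Q(x)=|x|^2 .$$
Given $\theta\in(0,1]$, call $p$ *hard* if $g_p(H^\circ+Q)\le\theta/R^2$.

**Lemma 3.4.** Every hard pair has $h_p\le C\theta R$, $\beta_p\le C\theta/R$ and $r_p\le C\theta/R^2$, with $C$ independent of $\theta$.

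The next two lemmas hold once $\theta$ is a sufficiently small constant depending on $d$ and $\delta$. The first bounds the weight in one direction, and the second bounds the number of directions.

**Lemma 3.5.** Let $\mathcal C$ be a nonempty set of hard pairs and $h=\max_{p\in\mathcal C}h_p$. If $|v_p-v_q|\le\theta/h$ for all $p,q\in\mathcal C$, then $\sum_{p\in\mathcal C}\lambda_p\le Ch$.

**Lemma 3.6.** Let $\mathcal S$ be a set of hard pairs with $|v_p-v_q|\ge1/\min(h_p,h_q)$ for all distinct $p,q\in\mathcal S$. Then $\sum_{p\in\mathcal S}h_p\le CR^2$.

*Proof of the upper bound in Theorem 3.3.* The function $H^\circ+Q$ is $3$-Lipschitz on $\Delta$, so its cost is at most $15$. By (1), the pairs that are not hard have total weight at most $15R^2/\theta$.

Scan the hard pairs in nonincreasing order of strength. Select $p$ if $|v_p-v_q|\ge1/h_p$ for every previously selected $q$, and in that case assign $p$ to itself. Otherwise assign $p$ to a selected $q$ that violates the inequality. By Lemma 3.6, the selected pairs have total strength $O(R^2)$.

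Fix a selected $q$ and $h=2^{-k}h_q$ for an integer $k\ge0$. The pairs assigned to $q$ with strength in $(h/2,h]$ have directions within $2/h$ of $v_q$. They split into $O(\theta^{-d})$ sets whose directions have diameter at most $\theta/h$. By Lemma 3.5, their total weight is $O(h)$. Summing over $k$ gives $O(h_q)$, and summing over $q$ gives $O(R^2)$. Lemma 2.3 completes the proof. ∎

### 3.3 More States with Arbitrary Priors

**Theorem 3.7.** Let $d\ge3$. Under either budget, every set of $n$ priors has price at most $2n$, and some set of $n$ full-support priors has price at least $n/30$.

When rare states have probabilities of very different orders, one experiment can affect different priors in very different ways. We construct $n$ experiments such that, for each, a sum of two or three threshold rules serves all the priors. However, the gains of prior $j$ under experiment $j$, for $j=1,\dots,n$, essentially draw on disjoint parts of the budget. Appendix D has the proof.

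## 4 Conclusion

With $n$ candidate priors, the worst-case value of knowing the experiment grows as $n^{1/2}$, $n^{2/3}$ or $n$, depending on the number of states and on whether rare states are allowed. Two questions remain. Our examples use exponentially separated scales and have small absolute gains, so the price for well-separated priors may be lower. Our sublinear upper bounds come from duality, and we do not give an efficient algorithm for finding the rules.

## References

[1] Y. Chen and F.-Y. Yu. Optimal scoring rule design under partial knowledge. arXiv:2107.07420.

[2] Y. Li, J. D. Hartline, L. Shan and Y. Wu. Optimization of scoring rules. EC 2022. arXiv:2007.02905.

[3] M. Papireddygari and B. Waggoner. Contracts with information acquisition, via scoring rules. EC 2022. arXiv:2204.01773.

[4] Y. Liu and R. Saona. Proper and optimal scoring rules for risk-averse agents. arXiv:2611.30563.

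[5] E. Neyman, G. Noarov and S. M. Weinberg. Binary scoring rules that incentivize precision. EC 2021.

[6] S. Chen, J. Wu, Y. Wu and Z. Yang. Learning to incentivize information acquisition: Proper scoring rules meet principal-agent model. arXiv:2303.08613.

[7] A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica* 44, 2006.

[8] R. Frongillo, H. Luo, N. A. Mehta and J. Schneider. Toward simultaneously optimal regret in U-calibration. arXiv:2606.18527.

[9] J. McCarthy. Measures of the value of information. *PNAS* 42, 1956.

[10] L. J. Savage. Elicitation of personal probabilities and expectations. *JASA* 66, 1971.

[11] M. J. Schervish. A general method for comparing probability assessors. *Annals of Statistics* 17, 1989.

[12] F. Aurenhammer, F. Hoffmann and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica* 20, 1998.

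## A Additional Details for Section 2

*Proof of Lemma 2.2.* (a) Adding $b_-\cdot x$ gives $\max(b_+\cdot x,b_-\cdot x)\in\mathcal B_{\rm expost}$.

(b) At a relative interior point $x$, take a subgradient $\xi\in E$, so $|\xi|\le L$. The payments $H(x)+\xi\cdot(e_i-x)$ lie within $(1+\sqrt2)L$ of $H(\mathbf 1/d)$. The closure of the set of these payment vectors represents $H$.

(c) Ex post, replace each payment vector $A$ by $w\odot A$. Ex ante, use $0\le H(w\odot x)\le w\cdot x$.

(d) The function $H$ is convex with values in $[0,2d]$ on $[0,2]^d$. This gives the Lipschitz bound, and hence the second claim for $|z|\le1/2$. For larger $z$, both values lie in $[0,d]$. ∎

*Proof of Lemma 2.3.* The set $\mathcal B$ is convex and compact under pointwise convergence, by Tychonoff's theorem ex ante and Blaschke's selection theorem ex post. Each $g_p$ is linear and continuous.

For a finite family of pairs, the minimax theorem gives a probability vector $\lambda$ with
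$$\max_H\min_pg_p(H)=\max_H\sum_p\lambda_pg_p(H)=:V>0.$$
Then $\lambda/V$ is a certificate, so $V\ge1/P$. Thus the closed sets $\{H:g_p(H)\ge1/P\}$ have the finite intersection property. By compactness, they have a common element. ∎

## B Proofs and Details for Section 3.1

### B.1 The Upper Bound in Theorem 3.1

The price is subadditive under unions. Indeed, if $H_i$ attains price $P_i$ on $\Pi_i$, then $(P_1H_1+P_2H_2)/(P_1+P_2)$ attains $P_1+P_2$ on the union, since adding priors can only lower $\mathrm{Opt}$. By symmetry, it suffices to prove the bound $\sqrt{768n}$ when all priors have log-odds $y=\log(\pi_2/\pi_1)\le0$. The two halves together then give $\sqrt{1536n}<40\sqrt n$. Let $Y$ be the set of log-odds.

**Reduction to kernels.** For $t\in Y$, let
$$W_t(x)=(x_2-e^tx_1)_+\ \text{ ex post},\qquad W_t(x)=(e^{-t}x_2-x_1)_+\ \text{ ex ante}.$$
In both cases the cost is at most $1$. Ex ante, this holds because $W_t$ is a linear function minus $\min(e^{-t}x_2,x_1)\in[0,1]$.

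Given $H\in\mathcal B$, let $\tilde H$ be its linear interpolation between the priors and the two vertices of $\Delta$. Then $\tilde H\ge H$, with equality at the priors, so no gain decreases. Up to a linear function, $\tilde H=\sum_{t\in Y}m_tW_t$ with $m_t\ge0$.

We have $\sum_tm_t\le2$. Ex post, this holds because the slopes of $u\mapsto\tilde H(1,u)$ lie in $[0,1]$. Ex ante, it holds because $\sum_tm_t=\tilde H(1,0)+\tilde H(0,1)-\tilde H(1,1)$.

For an experiment $\sigma$, define
$$\kappa(u)=\begin{cases}\sum_s(\sigma_{s,2}-e^u\sigma_{s,1})_+,&u\ge0,\\ \sum_s(e^u\sigma_{s,1}-\sigma_{s,2})_+,&u\le0.\end{cases}$$
Substitution gives $\mathfrak J(W_t;\pi,\sigma)=a(y)k_\sigma(t-y)$. Ex post, $a(y)=\pi_2$ and $k_\sigma=\kappa$. Ex ante, $a(y)=\pi_1$ and $k_\sigma(u)=e^{-u}\kappa(u)$. In both cases $a$ is monotone, and $k_\sigma$ is continuous, nondecreasing for $u\le0$, and nonincreasing for $u\ge0$.

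Round $a(y)$ up to a power of two, $\alpha(y)$. A *level* is a maximal subset of $Y$ on which $\alpha$ is constant. Each level consists of consecutive elements of $Y$.

Fix a certificate of total weight $\Lambda$. Put $k_p=k_{\sigma_p}/\mathrm{Opt}(\sigma_p)$, $\alpha_p=\alpha(y_p)$ and, in this subsection, $h_p=\alpha_pk_p(0)$. Applying (1) to $W_t$ gives
$$\sum_p\lambda_p\alpha_pk_p(t-y_p)\le2\qquad(t\in Y).\tag{3}$$
For each pair $q$, an optimal rule for $\sigma_q$ gives masses $m_t$ of total at most $2$ with
$$\sum_tm_t\,\alpha(y)k_q(t-y)\ge1\qquad(y\in Y).\tag{4}$$
Summing (3) over $t$ yields $\sum_p\lambda_ph_p\le2n$. By (4), $\alpha_{\min}k_q(0)\ge1/2$, and so $\alpha_q/\alpha_{\min}\le2h_q$.

**The tournament.** For a value $\alpha$ of $\alpha(\cdot)$, let $\ell_p(\alpha)\in[0,\infty]$ be the length of the closed interval $\{u:\alpha k_p(u)\ge1/4\}$, which contains $0$. Write $p\to q$ if $\ell_p(\alpha_q)\ge\ell_q(\alpha_p)$. We claim that
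$$\sum_{p:\,p\to q}\lambda_p\le192h_q\qquad\text{for every }q.\tag{5}$$
For any $p$ and $q$, including $p=q$, at least one of $p\to q$ and $q\to p$ holds. So (5) implies $\Lambda^2/2\le192\sum_q\lambda_qh_q\le384n$, and Lemma 2.3 gives the required bound.

To prove (5), fix $q$ and consider only pairs $p\to q$. We first show a *window bound*: any set of such pairs with $\alpha_p=\alpha$, whose log-odds have diameter at most $\ell_q(\alpha)$, has weight at most $16\alpha_q/\alpha$.

Let $t_-$ and $t_+$ be the extreme log-odds in the set. The interval $\{t:\alpha_qk_p(t-y_p)\ge1/4\}$ contains $y_p$ and has length at least $t_+-t_-$. It therefore contains $t_-$ or $t_+$. Adding (3) at these two points proves the window bound.

Now discard each $p$ whose log-odds lie within $\ell_q(\alpha_p)$ of the smallest or largest element of its level. By the window bound, the discarded weight is at most
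$$\sum_{\alpha}32\alpha_q/\alpha\le64\alpha_q/\alpha_{\min}\le128h_q.$$

Let $\Lambda'$ be the remaining weight, and fix $t\in Y$. If a remaining $p$ has $\alpha_pk_q(t-y_p)\ge1/4$, then $|t-y_p|\le\ell_q(\alpha_p)$. Since $p$ was not discarded, $y_p$ is in the level of $t$. All such $y_p$ lie in an interval of length $\ell_q(\alpha(t))$. By the window bound, these pairs contribute at most $16h_q$ to $\sum_p\lambda_p\alpha_pk_q(t-y_p)$. The other remaining pairs contribute at most $\Lambda'/4$.

Summing (4) at $y=y_p$ over the remaining pairs, with weights $\lambda_p$, gives $\Lambda'\le2(16h_q+\Lambda'/4)$. Hence $\Lambda'\le64h_q$, which proves (5). ∎

### B.2 Proof of Lemma 3.2

Identify $\mathbb R^m$ isometrically with a subspace of $E$. For small $\varepsilon>0$, take the priors $\pi_x=(\mathbf 1+\varepsilon x)/d$ for $x\in X$. To $L\in\mathcal L$, associate the experiment $\sigma^L_s=c_s(\mathbf 1+\varepsilon z_s)/c_L$, where $c_L=\sum_sc_s$.

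Put $f_H(x)=H(\mathbf 1+\varepsilon x)/\varepsilon$. We have $(\mathbf 1+\varepsilon x)\odot(\mathbf 1+\varepsilon z_s)=\mathbf 1+\varepsilon(x+z_s)+O(\varepsilon^2)$. By Lemma 2.2(d), uniformly over $H\in\mathcal B$,
$$\frac{dc_L}{\varepsilon}\,\mathfrak J(H;\pi_x,\sigma^L)=Lf_H(x)+O(\varepsilon).\tag{6}$$

The function $f_H$ is convex and $4d$-Lipschitz on a ball containing all the relevant points. It extends from that ball to $\mathbb R^m$ with the same properties. By (ii), the right side of (6) is at most $4d\gamma+O(\varepsilon)$ for some $L$ and $x$.

Conversely, take $f$ from (i), and let $\mathrm{pr}$ be the orthogonal projection onto $\mathbb R^m$. On $\Delta$, define
$$H(\pi)=\frac{\varepsilon}{d}\,f\Big(\frac{\mathrm{pr}(d\pi-\mathbf 1)}{\varepsilon}\Big).$$
This function is $8$-Lipschitz, so it has cost at most $40$, and $f_H=f$. Hence $(dc_L/\varepsilon)\,\mathrm{Opt}(\sigma^L)\ge1/40-O(\varepsilon)$ for every $L$. A sufficiently small $\varepsilon$ gives the claim. ∎

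### B.3 The Lower Bound in Theorem 3.1

For a convex function $f$ on $\mathbb R$, let $f''$ denote its second derivative measure, and put
$$D_rf(x)=\frac{f(x+r)-2f(x)+f(x-r)}r=\int\Big(1-\frac{|t-x|}r\Big)_+f''(dt).$$
Fix $M\ge2$. For $1\le j\le M$ and $0\le i<M$, define
$$a_j=4^j/2,\qquad b_j=(4M)^{-j},\qquad x_{j,i}=4^j-ib_j,\qquad L_j=D_{a_j}+MD_{b_j}.$$
Block $j$ consists of the points $x_{j,i}$, and $X$ is the union of the blocks.

For condition (i), use the $6$-Lipschitz function
$$f_j(x)=2x_++2(x-4^j)_++\frac2M\sum_{k=j+1}^M(x-4^k)_+ .$$
Blocks before $j$ lie within $a_j/2$ of $0$. Block $j$ lies within $a_j/2$ of $4^j$. Each block $k>j$ lies within $Mb_k\le b_j/4$ of $4^k$. In each case, the corresponding kink alone gives $L_jf_j\ge1$.

For condition (ii), note that the tent functions defining $L_jf(x_{j,i})$ are supported in $I_j=(\frac32 4^{j-1},\frac32 4^j]$. These intervals are disjoint. The fine tents of block $j$ have spacing $b_j$, so they sum to at most $1$. Thus $\frac1M\sum_iL_jf(x_{j,i})\le2f''(I_j)$. With $\ell=2\cdot4^M$, we obtain
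$$\min_{j,i}L_jf(x_{j,i})\le\frac2M\,f''\big((0,\ell)\big).\tag{7}$$
For $1$-Lipschitz $f$, this is at most $4/M$. Apply Lemma 3.2 with $M=\lfloor\sqrt n\rfloor$. Small $n$ is covered by $\mathrm{Price}\ge1$. ∎

## C Proofs and Details for Section 3.2

### C.1 The Lower Bound in Theorem 3.3

Keep the notation of Appendix B.3. For $1\le g\le M$, let $u_g=(\cos(g/M),\sin(g/M))$. Put $o_0=0$ and $o_g=o_{g-1}+\ell u_g$. This polygonal path turns in one direction by less than one radian, so it lies on the boundary of its convex hull $K$. Let $X$ consist of the $M^3$ points $o_{g-1}+x_{j,i}u_g$. Let $L_{g,j}$ be $L_j$ applied in direction $u_g$.

For condition (i), use the $8$-Lipschitz convex function
$$z\mapsto f_j\big(u_g\cdot(z-o_{g-1})\big)+2\,\mathrm{dist}(z,K).$$
The first term suffices on edge $g$. If $z$ lies on edge $g'\ne g$, then one of $z\pm b_ju_g$ has distance at least $b_j|\sin((g-g')/M)|\ge b_j/(2M)$ from $K$. So the second term suffices there.

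For condition (ii), let $f$ be convex and $1$-Lipschitz, and choose $w_g\in\partial f(o_g)$. The second derivative measures of $f$ along the open edges have total mass at most
$$\sum_g(w_g-w_{g-1})\cdot u_g\le2+\sum_{g<M}|u_g-u_{g+1}|\le3.$$
Some edge has mass at most $3/M$, and (7) gives condition (ii) with $\gamma=6/M^2$. Apply Lemma 3.2 with $M=\lfloor n^{1/3}\rfloor$. ∎

### C.2 Proof of Lemma 3.4

We first recall why the equal-volume cells exist. Consider the convex function
$$b\mapsto\frac1{\mathrm{vol}(\mathbb D)}\int_{\mathbb D}\psi+\frac1n\sum_\pi b_\pi.$$
It is invariant under adding a common constant to the $b_\pi$, and it is at least $\frac1n\sum_\pi b_\pi-\min_\pi b_\pi-1$. It therefore attains its minimum. Ties in $\psi$ have measure zero, so the first-order condition says that all cells have equal volume.

Fix a hard pair and drop the index $p$. Let $T_\pi=\mathrm{diag}(\pi)-\pi\pi^\top$. This symmetric map preserves $E$. Its eigenvalues on $E$ lie in $[\delta,1]$, because $z\cdot T_\pi z=\min_t\sum_i\pi_i(z_i-t)^2$.

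The payment vector $A(a)=a-\psi(a)\mathbf 1$ attains $H^\circ(\pi)$ whenever $a\in K_\pi$. For $a,a'\in K_\pi$, the integrand of (2) for $H^\circ$ is therefore at least the larger of $A(a)\cdot(\pi\odot z)$ and $A(a')\cdot(\pi\odot z)$. Both terms integrate to zero, and their difference is $T_\pi(a-a')\cdot z$. Hence
$$N\big(T_\pi(a-a')\big)\le2g(H^\circ)\le2\theta/R^2.\tag{8}$$

The seminorm $N$ is the support function of a symmetric compact convex set. Let $v'\perp v$ be a unit vector attaining $\beta$. By the maximality of $h$ and $\beta$, that set contains $hv$ and a vector $tv+\beta v'$ with $|t|\le h$. It follows that
$$h|v\cdot\xi|\le N(\xi),\qquad\beta|v'\cdot\xi|\le2N(\xi).\tag{9}$$

The set $T_\pi K_\pi$ lies in $\mathbb D$ and has volume at least $c/R^3$. By (8) and (9), its width in direction $v$ is at most $2\theta/(R^2h)$. This gives $h\le C\theta R$. If $\beta>0$, its width in direction $v'$ is at most $4\theta/(R^2\beta)$. Using both widths gives $c/R^3\le C\theta^2/(R^4h\beta)$. Since $h\ge c$, we get $\beta\le C\theta/R$.

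Finally, the posterior for signal $z$ is $\pi+T_\pi z/(1+\pi\cdot z)$, and $0<1+\pi\cdot z\le d$. Therefore
$$\frac\theta{R^2}\ge g(Q)=\int\frac{|T_\pi z|^2}{1+\pi\cdot z}\,d\mu\ge\frac{\delta^2}d\int|z|^2d\mu\ge cr.\qquad∎$$

### C.3 Proof of Lemma 3.5

By Lemma 3.4, each of $r_p$, $\beta_p$, $hr_p$ and $h\beta_p$ is at most $C\theta$ for $p\in\mathcal C$. We may thus make all of them small by the choice of $\theta$. Summing over an orthonormal basis also gives
$$\int|z-(v_p\cdot z)v_p|\,d\mu_p\le d\beta_p.\tag{10}$$
Choose $q\in\mathcal C$ of smallest range, and put $r=r_q$ and $v=v_q$. Let $H$ be optimal for $\sigma_q$. We turn $H$ into a rule that serves all of $\mathcal C$.

**Step 1: $H$ bends near every prior.** Fix $\pi\in\Pi$, and let $F(z)=H(\pi\odot(\mathbf 1+z))$ and $\phi(t)=F(tv)$. For a subgradient $\xi\in E$ of $F$ at $0$, let $B(z)=F(z)-F(0)-\xi\cdot z\ge0$. Optimality gives $\int B\,d\mu_q\ge1$. By Lemma 2.2, $B(z)\le8d|z|$, and $B$ is $8d$-Lipschitz for $|z|\le1/2$.

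By the definition of $r$, the region $|z|>r$ contributes at most $1/4$ to the integral. On the rest, replacing $z$ by $(v\cdot z)v$ changes the integral by at most $8d^2\beta_q\le1/4$. For $|t|\le r$, convexity gives $B(tv)\le(|t|/r)(B(rv)+B(-rv))$. Since $\int|v\cdot z|\,d\mu_q=h_q\le h$, we conclude that
$$\phi(r)-2\phi(0)+\phi(-r)\ge r/(2h).\tag{11}$$

**Step 2: a rule that bends on both sides.** Put $s=r/2$ and
$$\tilde H(x)=\sum_{k=-2}^2H\big(x\odot(\mathbf 1+ksv)\big).$$
Its cost is at most $10$ by Lemma 2.2(c). Define $\tilde F$ and $\tilde B$ from $\tilde H$ as in Step 1. For $|t|\le r$, Lemma 2.2(d) gives $\tilde F(tv)=\sum_k\phi(t+ks)+O(r^2)$.

Let $S(t)=\phi(t+s)-2\phi(t)+\phi(t-s)\ge0$. The left side of (11) equals $S(-s)+2S(0)+S(s)$. For either sign, the points $ks\pm s$ include $-s$, $0$ and $s$. Hence
$$\tilde B(\pm rv)\ge\tilde B(\pm rv)-2\tilde B(\pm sv)\ge\sum_kS(ks\pm s)-Cr^2\ge\frac r{4h}-Cr^2.\tag{12}$$

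**Step 3: this rule serves $\mathcal C$.** Take $p\in\mathcal C$ and $\pi=\pi_p$. Write $z^\perp=z-(v_p\cdot z)v_p$. The unit vector $z/|z|$ is within $\sqrt2|z^\perp|/|z|+\theta/h$ of $v$ or of $-v$. The function $\tilde B$ is convex, and it is $C$-Lipschitz for $|z|\le r$. So for $|z|\ge r_p\ge r$, (12) gives
$$\tilde B(z)\ge\frac{|z|}r\tilde B\Big(\frac{rz}{|z|}\Big)\ge|z|\Big(\frac1{4h}-Cr-\frac{C\theta}h\Big)-C|z^\perp|\ge\frac{|z|}{8h}-C|z^\perp|.$$
Elsewhere $\tilde B\ge0$. Integrating and using (10),
$$g_p(\tilde H)\ge\frac1{256dh}-C\beta_p\ge\frac1{512dh}.$$
Applying (1) to $\tilde H$ proves the lemma. ∎

### C.4 Proof of Lemma 3.6

Let $\nu_p=T_{\pi_p}v_p/|T_{\pi_p}v_p|$. After splitting $\mathcal S$ into $O_d(1)$ groups, we may assume that a unit vector $e\in E$ satisfies $\nu_p\cdot e\ge1/2$ for all $p$. Write points of $E$ as $u+te$ with $u\perp e$, and call $t$ the height. The space of the vectors $u$ has dimension $d-2\ge1$.

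**Thin cells have large shadows.** By (8) and (9), the cell $K_p:=K_{\pi_p}$ lies in a slab with normal $\nu_p$ and width at most $2\theta/(\delta R^2h_p)$. So there is an affine function $\ell_p$, whose gradient $\gamma_p$ has norm at most $2$, such that
$$|t-\ell_p(u)|\le\tau_p:=\frac{C\theta}{R^2h_p}\qquad\text{for all }u+te\in K_p,$$
and $\nu_p$ is a positive multiple of $e-\gamma_p$. Thus $v_p$ is the normalization of $T_{\pi_p}^{-1}(e-\gamma_p)$. This is a Lipschitz function of $(\pi_p,\gamma_p)$, so
$$|v_p-v_q|\le C\big(|\pi_p-\pi_q|+|\gamma_p-\gamma_q|\big).\tag{13}$$

Let $U_p$ be the projection of $K_p$ along $e$. Its $(d-2)$-dimensional volume is at least $\mathrm{vol}(K_p)/(2\tau_p)\ge ch_p/R$. The inradius of a convex body is at least its volume divided by its surface area, and convex subsets of the unit ball have bounded surface area. Hence $U_p$ contains a ball with some center $u_p$ and radius $2\rho_p$, where $\rho_p=c_1h_p/R\le1$ and $c_1$ does not depend on $\theta$.

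Put $U_p'=(U_p+u_p)/2$. This set has volume at least $ch_p/R$. The ball of radius $\rho_p$ around any of its points lies in $U_p$.

**The shadows have small overlap.** We claim that each $u$ belongs to at most $CR$ of the sets $U_p'$. Suppose $u\in U_p'\cap U_q'$ with $p\ne q$. Let $\rho=\min(\rho_p,\rho_q)$ and $\tau=\max(\tau_p,\tau_q)\le C\theta/R^2$. Write $w=\pi_p-\pi_q=w'+w_ee$ with $w'\perp e$, and label the pairs so that $w_e\ge0$. The definition of the cells gives
$$(a-a')\cdot w\ge0\qquad(a\in K_p,\ a'\in K_q).\tag{14}$$
If $w'\ne0$, choose $a$ projecting to $u-\rho w'/|w'|$ and $a'$ projecting to $u$. Their heights differ by at most $2$, so (14) yields $\rho|w'|\le2w_e$. In all cases, $\rho|w|\le3w_e$.

If $w_e>0$, then (14) shows that $K_p$ lies above $K_q$ over every point within $\rho$ of $u$. If $w_e=0$, then $w=0$ and the two cells coincide. Either way, $\ell_p-\ell_q\ge-2\tau$ on that ball, and therefore
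$$\ell_p(u)-\ell_q(u)\ge\rho|\gamma_p-\gamma_q|-2\tau.$$

Set $\chi_p=\ell_p(u)+\pi_p\cdot e$. By (13) and the separation hypothesis,
$$\chi_p-\chi_q\ge\frac\rho3\big(|w|+|\gamma_p-\gamma_q|\big)-2\tau\ge\frac{c\rho}{\min(h_p,h_q)}-2\tau\ge\frac cR-\frac{C\theta}{R^2}.$$
For small $\theta$, the numbers $\chi_p$ with $u\in U_p'$ are thus $c/R$-separated. They lie in $[-C,C]$, which proves the claim.

Integrating the claim over the unit ball gives $\sum_pch_p/R\le\sum_p\mathrm{vol}(U_p')\le CR$. ∎

## D Proof of Theorem 3.7

### D.1 The Upper Bound

It suffices to find, for each prior $\pi$, a rule $H_\pi\in\mathcal B$ whose gain at $\pi$ is at least half that of any $H\in\mathcal B$, for every experiment. The average of these $n$ rules then attains price $2n$. We use the known-prior constructions of [1, 2] and include the short arguments.

**Ex ante.** Take the pyramid $H_\pi(x)=\mathbf 1\cdot x-m(x)$, where $m(x)=\min_ix_i/\pi_i$. Subadditivity gives $H(x)\le m(x)H(\pi)+\mathbf 1\cdot x-m(x)$. Summing over $x=\pi\odot\sigma_s$ yields $\mathfrak J(H;\pi,\sigma)\le(1-H(\pi))\,\mathfrak J(H_\pi;\pi,\sigma)$.

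**Ex post.** Take the betting rule with payment set $\{A\in[0,1]^d:A\cdot\pi\le1/2\}$. Let $A_0$ attain $H(\pi)$. For each payment vector $A$ of $H$, the vector $(A-A_0+\mathbf 1)/2$ belongs to this set. So $H_\pi(x)\ge\frac12\big(H(x)+(\mathbf 1-A_0)\cdot x\big)$, with equality at $\pi$.

### D.2 The Lower Bounds

It suffices to treat $d=3$. For larger $d$, split one state into equally likely copies that the experiments do not distinguish. Composing a rule with the linear splitting or merging map preserves both budgets and all the relevant gains.

We specify priors by unnormalized vectors $\omega^j$. Normalizing divides the gain by $\mathbf 1\cdot\omega^j$.

**Ex post.** For $1\le j\le n+1$, let $w_j=4^{-n-1}(2n)^{j-n-1}$. For $1\le j\le n$, put
$$r_j=4^{j-n-1},\qquad t_j=1+r_j,\qquad u_j=\frac{r_j}{2t_j}\ge0.4r_j,\qquad\varepsilon_j=\frac{w_{j+1}}{r_j}\le\frac14 .$$
The priors are $\omega^j=(1,t_j,w_j)$, each of total mass between $2$ and $3$. Experiment $\sigma^j$ has the four signals
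$$\varepsilon_j(1,1\pm u_j,0),\qquad(1-2\varepsilon_j)(1,1,0),\qquad(0,0,1).$$

Let $H\in\mathcal B_{\rm expost}$ and $\phi(t)=H(1,t,0)$. Since $H$ is nondecreasing in each coordinate,
$$\mathfrak J(H;\omega^j,\sigma^j)\le\tfrac12w_{j+1}D_{r_j/2}\phi(t_j)+w_j .$$
The intervals $(t_j-r_j/2,t_j+r_j/2)$ are disjoint, and $\phi$ has slopes in $[0,1]$. So $D_{r_j/2}\phi(t_j)\le1/n$ for some $j$. For this $j$, the normalized gain is at most $w_{j+1}/(2n)$.

A principal who knows $j$ can use
$$(x_2-x_1)_++(x_2/t_j-x_1)_++(x_3-x_1)_+,$$
which has cost at most $3$. Consider its gain at $\omega^i$ under $\sigma^j$.

- If $i<j$, the first term gains $\varepsilon_j(t_iu_j-r_i)\ge0.15w_{j+1}$.
- If $i=j$, the second term gains $\varepsilon_ju_j\ge0.4w_{j+1}$.
- If $i>j$, the third term gains $w_i\ge w_{j+1}$.

Thus $\mathrm{Opt}(\sigma^j)\ge w_{j+1}/60$, and the price is at least $n/30$.

**Ex ante.** Let $\zeta\in(0,1)$. For $1\le j\le n+1$, put
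$$a_j=2^j,\qquad b_j=2^{n+1}-2^{n+1-j},\qquad\omega^j=(1,\zeta^{a_j},\zeta^{b_j}).$$
The priors are $\omega^1,\dots,\omega^n$. For $j\le n$, experiment $\sigma^j$ has the two signals $s^j=(1,\zeta^{2^j},\zeta^{2^{n-j}})$ and $\mathbf 1-s^j$.

We have $\omega^j\odot s^j=\omega^{j+1}$, and $\omega^j\odot(\mathbf 1-s^j)$ has mass at most $2\zeta$. So every $H\in\mathcal B_{\rm exante}$ satisfies
$$\mathfrak J(H;\omega^j,\sigma^j)\le H(\omega^{j+1})-H(\omega^j)+2\zeta .$$
The sum over $j$ telescopes. Hence some $j$ has normalized gain at most $(1+2\zeta)/n+2\zeta$.

A principal who knows $j$ can use
$$\tfrac12(x_1-\zeta^{-a_j}x_2)_++\tfrac12(x_1-\zeta^{-b_n}x_3)_+\in\mathcal B_{\rm exante}.$$
For $i\le j$, the first term vanishes at $\omega^i$ and is at least $(1-\zeta)/2$ at $\omega^i\odot s^j$. For $i>j$, the second term has the same properties, because $b_i\le b_n$ and $b_i+2^{n-j}\ge2^{n+1}=b_n+2$. Thus
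$$\mathrm{Opt}(\sigma^j)\ge\frac{1-\zeta}{2(1+2\zeta)}.$$
For sufficiently small $\zeta$, the price is at least $n/3$. ∎
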